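# Birth and death chains for the distribution of the β-Jacobi eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gap probabilities of the Jacobi ensemble can be computed from three-term differential-difference systems. We show that such a system can be chosen to be the Kolmogorov equation of a birth and death chain. For every size $N$, every $\beta>0$ and all exponents $\lambda_1,\lambda_2>-1$, the number of eigenvalues in $(s,1)$ has the law of the number of explosions of an explicit chain with quadratic rates. The chain runs from time $s$ to time $1$, and restarts with shifted parameters after each explosion. If $\lambda_2$ is a non-negative integer, a finite chain suffices for the largest eigenvalue, and for each of the others if $\beta$ is an integer too. We deduce an exact description of the power of Roy's test against rank one alternatives, a comparison between different $\beta$, a total positivity theorem, and an averaging recurrence for longest increasing subsequences.

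## 0. Prologue

For $a>0$ and a non-negative integer $m$, the incomplete beta integral is a finite sum,
$$
\frac{\int_0^s x^{a-1}(1-x)^m\,dx}{\int_0^1 x^{a-1}(1-x)^m\,dx}=s^a\sum_{j=0}^m\frac{(a)_j}{j!}(1-s)^j, \tag{0.1}
$$
where $(a)_j=\Gamma(a+j)/\Gamma(a)$. The sum has a probabilistic meaning of its own. Start a counter at $0$ at time $s$, and let it step from $j$ to $j+1$ at rate $(a+j)/t$ at time $t$. This is a Yule process with immigration. Its value at time $1$ is negative binomial, and (0.1) is the probability that it has not passed $m$.

The left side of (0.1) is the case $N=1$ of the distribution function of the largest eigenvalue in the Jacobi ensemble. Forrester and Kumar [10] gave ranges of parameters in which finite sums persist for all $N$. We ask what becomes of the counter. One counter turns out to be enough for any number of interacting eigenvalues, provided it may step down as well as up.

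## 1. Introduction

### 1.1. The Jacobi ensemble

Fix $\beta>0$ and put $\gamma=\beta/2$. For $\lambda_1,\lambda_2>-1$, the Jacobi ensemble with parameters $(N,\lambda_1,\lambda_2)$ is the probability density
$$
\mathcal P=\frac{N!}{J_N(\lambda_1,\lambda_2)}\prod_{l=1}^N x_l^{\lambda_1}(1-x_l)^{\lambda_2}\prod_{l<n}(x_l-x_n)^\beta \tag{1.1}
$$
on the simplex $1>x_1>\dots>x_N>0$. Its normalisation is given by Selberg's formula [9, Ch. 4],
$$
J_N(\lambda_1,\lambda_2)=\prod_{i=0}^{N-1}\frac{\Gamma(\lambda_1+1+i\gamma)\,\Gamma(\lambda_2+1+i\gamma)\,\Gamma(1+(i+1)\gamma)}{\Gamma(\lambda_1+\lambda_2+2+(N+i-1)\gamma)\,\Gamma(1+\gamma)}. \tag{1.2}
$$
We write $E_N(n;(s,1))$ for the probability that exactly $n$ eigenvalues lie in $(s,1)$.

In [10], $E_N(0;(s,1))$ is expressed in finite form in three cases:

1. $\lambda_2\in\mathbb Z_{\ge0}$;
2. $\lambda_2+\beta/2\in\mathbb Z_{\ge0}$;
3. $\lambda_1\in\mathbb Z_{\ge0}$ and $\beta\in\mathbb Z_{>0}$.

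The coefficients are computed from a differential-difference system for averages of elementary symmetric polynomials [6, 8, 13]. The other ordered eigenvalues in case (3) are treated in [11].

### 1.2. Markov processes and the spectrum edge

Markov descriptions are well known after the limit $N\to\infty$. Ramírez, Rider and Virág [22] identified the Tracy–Widom $\beta$ law as the probability that a Riccati diffusion never explodes. Ramírez and Rider [21] did the same at the hard edge. Bloemendal and Virág [4] showed that a rank one perturbation changes only the starting point of the soft edge diffusion. These results are the model for ours.

At finite $N$, the Sturm sequence of a tridiagonal model such as [7] gives a Markov chain with a continuous state space. Its time is the matrix index, and its transition law depends on $s$. Another kind of description uses independent variables built from the zeros of the generating function of the $E_N(n;(s,1))$; see [12, 24].

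In the chains below the state is an integer, the time is the spectral variable itself, and $s$ enters only as the starting time. We know of no earlier representation of this type at finite $N$.

### 1.3. The present study

Put
$$
A=\gamma N,\qquad B=\lambda_1+1+\gamma(N-1),\qquad C=\lambda_1+\lambda_2+2+\beta(N-1), \tag{1.3}
$$
and
$$
b_j=\frac{(j+A)(j+B)}{\gamma},\qquad d_j=\frac{j(j+C-1)}{\gamma}.
$$
Let $Z_t$ be the right-continuous Markov chain on $\{0,1,2,\dots\}$ whose transitions at time $t\in(0,1)$ are
$$
j\to j+1\ \text{ at rate }\ \frac{b_j}{t(1-t)},\qquad j\to j-1\ \text{ at rate }\ \frac{d_j}{1-t}. \tag{1.4}
$$
Let $T_n$ be the first time at which $Z_t=n$, with $T_n=1$ if there is none, and let $\zeta=\lim_nT_n$. We say that the chain *explodes* if $\zeta<1$.

To allow for an arbitrary initial state, define polynomials $g_j$ by
$$
H(z):=\prod_{l=1}^N(1-zx_l)^{-\gamma}=\sum_{j\ge0}g_j(x_1,\dots,x_N)\,z^j .
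$$
They are multiples of the one-row Jack polynomials and have positive coefficients. Put $\mu_j=\int g_j\mathcal P$ and $\mathcal P_j=g_j\mathcal P/\mu_j$. Each $\mathcal P_j$ is a probability density, and $\mathcal P_0=\mathcal P$.

**Theorem 1.** *Let $N\ge1$, $\beta>0$, $\lambda_1,\lambda_2>-1$ and $0<s<1$. Start the chain (1.4) in state $j$ at time $s$. At each explosion, restart it in state $0$ with the parameters changed by*
$$
(N,\lambda_1,\lambda_2)\mapsto(N-1,\lambda_1,\lambda_2+\beta/2),
$$
*which subtracts $\gamma$ from each of $A,B,C$. Stop after $N$ explosions. Then the total number of explosions has the law of the number of eigenvalues in $(s,1)$ under $\mathcal P_j$.*

*In particular, for $j=0$, the probability of exactly $n$ explosions is $E_N(n;(s,1))$.*

This is an identity for each fixed $s$. It gives the law of every ordered eigenvalue, but makes no assertion about their joint law.

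For integer $\lambda_2$ there is a second chain, with finitely many states.

**Theorem 2.** *Let $N\ge1$, $\beta>0$, $\lambda_1>-1$, $\lambda_2=m\in\mathbb Z_{\ge0}$ and $0<s<1$. Put*
$$
U_j=\frac{(m-j+A)(m-j+B)}{\gamma},\qquad D_j=\frac{j(m+1-j)}{\gamma}.
$$
*Start a chain in state $0$ at time $s$, with transitions*
$$
j\to j+1\ \text{ at rate }\ \frac{U_j}{t},\qquad j\to j-1\ \text{ at rate }\ \frac{D_j}{1-t}\qquad(0\le j\le m). \tag{1.5}
$$
*Let $T$ be the time at which it reaches $m+1$, with $T=1$ if it never does.*

*(a) Let $\hat x_1>\dots>\hat x_{N-1}$ be an independent Jacobi ensemble with parameters $(N-1,\lambda_1,m+\beta)$, and put $\hat x_0=1$. Then*
$$
\Pr(x_k>s)=\Pr(T<\hat x_{k-1}),\qquad k=1,\dots,N .
$$
*In particular $E_N(0;(s,1))=\Pr(T=1)$.*

*(b) Suppose also that $\beta\in\mathbb Z_{>0}$. Each time the chain reaches its top state, restart it in state $0$ with $(N,m)\mapsto(N-1,m+\beta)$, for at most $N$ stages. The probability that exactly $n$ stages are completed before time $1$ is $E_N(n;(s,1))$.*

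Part (a) covers case (1). Part (b) with $n=N$ covers case (3), after the reflection $x_l\mapsto1-x_l$. The last birth rate of a stage has coefficient $U_m=N(\lambda_1+1)+\beta N(N-1)/2$, which is the exponent in front of the finite sum for case (1) in [10].

Both theorems are proved in Section 2, and their consequences are drawn in Section 3.

## 2. Derivation of the chains

### 2.1. A divergence identity

The Gauss hypergeometric operator is
$$
\mathcal D_{A,B,C}=z(1-z)\partial_z^2+\big(C-(A+B+1)z\big)\partial_z-AB .
$$
The next lemma is a pointwise form of the integration by parts of Aomoto [1] and Kaneko [16]. Related Fokker–Planck equations for $\beta$-ensemble averages appear in [20, 23].

**Lemma 1.** *Let $\lambda_1,\lambda_2$ be any real numbers, define $A,B,C$ by (1.3), and put*
$$
W=\prod_l|x_l|^{\lambda_1}|1-x_l|^{\lambda_2}\prod_{l<n}|x_l-x_n|^\beta .
$$
*For distinct real $x_l\notin\{0,1\}$, as power series in $z$,*
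$$
\gamma\sum_{l=1}^N\frac{\partial}{\partial x_l}\Big(\frac{x_l(1-x_l)}{1-zx_l}\,HW\Big)=-W\,\mathcal D_{A,B,C}H. \tag{2.1}
$$

*Proof.* Put $v_l=x_l/(1-zx_l)$, so that $(1-x_l)/(1-zx_l)=1-(1-z)v_l$. Divide the sum in (2.1) by $HW$. The derivatives not acting on the product of differences contribute, for each $l$,
$$
\lambda_1+1-\big[(\lambda_1+1)(1-z)+\lambda_2+1\big]v_l+(\gamma+1)zv_l\big(1-(1-z)v_l\big).
$$
The others contribute, for each pair $l<n$,
$$
\frac{\beta}{x_l-x_n}\Big(\frac{x_l(1-x_l)}{1-zx_l}-\frac{x_n(1-x_n)}{1-zx_n}\Big)=\beta\big[1-(1-z)(v_l+v_n)-z(1-z)v_lv_n\big].
$$
With $S_i=\sum_lv_l^i$, the total is
$$
AB/\gamma-\big(C-(A+B+1)z\big)S_1-z(1-z)(\gamma S_1^2+S_2).
$$
Since $H'=\gamma S_1H$ and $H''=\gamma(\gamma S_1^2+S_2)H$, this proves (2.1). ∎

### 2.2. The differential-difference system

Write $H(z)/(1-zx_l)=\sum_jh_j^{(l)}z^j$, and put $h^{(l)}_{-1}=0$. Then
$$
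g_j=h_j^{(l)}-x_lh_{j-1}^{(l)} . \tag{2.2}
$$
The coefficient of $z^j$ in (2.1) gives
$$
\sum_l\frac{\partial}{\partial x_l}\Big(x_l(1-x_l)h_j^{(l)}\mathcal P\Big)=(b_jg_j-d_{j+1}g_{j+1})\,\mathcal P. \tag{2.3}
$$
Each term on the left is absolutely integrable, because $x_l^{\lambda_1+1}(1-x_l)^{\lambda_2+1}$ is bounded and $|x_l-x_n|^{\beta-1}$ is integrable in $x_l$. We may therefore integrate the $l$-th term over $x_l$ first. The quantity being differentiated vanishes when $x_l$ reaches $0$, $1$ or a neighbouring eigenvalue.

Integration over the whole simplex thus gives $b_j\mu_j=d_{j+1}\mu_{j+1}$. This recovers the evaluation [16]
$$
\mu_j=\frac{(A)_j(B)_j}{j!\,(C)_j}. \tag{2.4}
$$

Now fix $k\in\{1,\dots,N\}$. Let $\Phi_j(t)$ be the probability under $\mathcal P_j$ that $x_k>t$. Let $c_j(t)$ be the integral of $h_j^{(k)}\mathcal P$ over the slice $x_k=t$; it is continuous on $(0,1)$ by dominated convergence.

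Integrate (2.3) over the region $x_k>t$. The only boundary term comes from $l=k$, and we obtain
$$
t(1-t)\,c_j=b_j\mu_j(\Phi_{j+1}-\Phi_j).
$$
On the other hand, (2.2) with $l=k$ gives $-\mu_j\Phi_j'=c_j-tc_{j-1}$. Eliminating the $c_j$ shows that
$$
(\partial_t+\mathcal L_t)\Phi=0,\qquad (\mathcal L_tF)_j:=\frac{b_j}{t(1-t)}(F_{j+1}-F_j)+\frac{d_j}{1-t}(F_{j-1}-F_j). \tag{2.5}
$$
This is the backward Kolmogorov equation of (1.4).

### 2.3. General parameters

Equation (2.5) does not involve $k$, so it has several bounded solutions. They are told apart by their behaviour as $j\to\infty$.

**Lemma 2.** *As $j\to\infty$, the law of $(j(1-x_1),x_2,\dots,x_N)$ under $\mathcal P_j$ converges in total variation to that of $(\xi,\tilde x_1,\dots,\tilde x_{N-1})$. Here $\xi$ has the gamma law of shape $\lambda_2+1$, and the $\tilde x_l$ form an independent Jacobi ensemble with parameters $(N-1,\lambda_1,\lambda_2+\gamma)$.*

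*Proof.* Fix $\nu>0$ and $1>x_2>\dots>x_N>0$, and put $x_1=1-\nu/j$. We have
$$
g_j=\sum_{i=0}^j\frac{(\gamma)_{j-i}}{(j-i)!}\,x_1^{j-i}\,g_i(x_2,\dots,x_N).
$$
The last factor decays geometrically in $i$, and $j^{1-\gamma}(\gamma)_{j-i}/(j-i)!=O(1+i)$ uniformly in $j$. By dominated convergence,
$$
j^{1-\gamma}g_j\to\frac{e^{-\nu}}{\Gamma(\gamma)}\prod_{l\ge2}(1-x_l)^{-\gamma}.
$$
Since $A+B-C=\gamma-\lambda_2-1$, formulas (2.4) and (1.2) give
$$
\mu_j\sim\frac{\Gamma(C)\,j^{\gamma-\lambda_2-2}}{\Gamma(A)\Gamma(B)},\qquad \frac{J_N(\lambda_1,\lambda_2)}{J_{N-1}(\lambda_1,\lambda_2+\gamma)}=N\,\frac{\Gamma(A)\Gamma(B)\Gamma(\lambda_2+1)}{\Gamma(C)\Gamma(\gamma)} .
$$
Hence the density of $(\nu,x_2,\dots,x_N)$ converges pointwise to $\nu^{\lambda_2}e^{-\nu}/\Gamma(\lambda_2+1)$ times the stated Jacobi density. The limit has total mass one, so Scheffé's lemma applies. ∎

Put $\tilde x_0=1$ and $\tilde\Phi(t)=\Pr(\tilde x_{k-1}>t)$. Lemma 2 implies that
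$$
\Phi_j\to\tilde\Phi\quad\text{as } j\to\infty,\ \text{uniformly on compact subsets of }(0,1). \tag{2.6}
$$
It also implies that
$$
\Phi_{j_n}(t_n)\to0\quad\text{whenever } t_n\to1\text{ and } j_n(1-t_n)\to0. \tag{2.7}
$$
For (2.7) it is enough to take $k=1$, and to suppose that $j_n$ is constant or tends to infinity. The first case is clear. In the second, $\Phi_{j_n}(t_n)=\Pr(\xi<j_n(1-t_n))+o(1)$.

The rates (1.4) are singular at $t=1$. The next lemma controls the chain there.

**Lemma 3.** *Almost surely on the event $\zeta=1$, we have $\liminf_{t\to1}(1-t)Z_t=0$.*

*Proof.* Fix $\epsilon>0$. Put
$$
f(\nu)=\frac{\lambda_2+2}{2\nu^2}-\frac1\nu,\qquad F_j(t)=f\big((1-t)j\big).
$$
With $\delta=1-t$ and $\nu=\delta j$,
$$
\gamma\delta(\partial_t+\mathcal L_t)F=-\gamma\nu f'(\nu)+\frac{(j+A)(j+B)}{t}\big(f(\nu+\delta)-f(\nu)\big)+j(j+C-1)\big(f(\nu-\delta)-f(\nu)\big).
$$
The functions $(1+\nu^2)f^{(i)}(\nu)$, $i=1,2,3$, are bounded for $\nu\ge\epsilon/2$. Apply Taylor's formula and use $A+B-C+1=\gamma-\lambda_2$. Up to an error $O(\delta)$, uniform in $\nu\ge\epsilon$, the right side equals
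$$
\nu^2f''+(\nu^2-\lambda_2\nu)f'=1-\frac{2(\lambda_2+2)}{\nu}+\frac{(\lambda_2+2)(\lambda_2+3)}{\nu^2}\ \ge\ \frac1{\lambda_2+3}.
$$
So there are $c>0$ and $t_\epsilon\in(1-\epsilon/2,1)$ such that $(\partial_t+\mathcal L_t)F\ge c/(1-t)$ whenever $t\ge t_\epsilon$ and $\nu\ge\epsilon$.

Suppose that at a time $r\ge t_\epsilon$ the chain has not exploded and $(1-r)Z_r\ge\epsilon$. Let $\sigma$ be the smaller of $\zeta$ and $\inf\{t\ge r:(1-t)Z_t<\epsilon\}$. Apply Dynkin's formula, stopping also at level $n$ and at a time $r'<1$. Letting $n\to\infty$ and $r'\to1$ gives
$$
c\,\mathbb E\int_r^\sigma\frac{dt}{1-t}\le2\sup_{\nu\ge\epsilon/2}|f(\nu)|<\infty .
$$
Thus $\sigma<1$ almost surely. On the event $\zeta=1$, it follows that $(1-t)Z_t<\epsilon$ for some $t\in[r,1)$. Now let $r\to1$ and $\epsilon\to0$ along sequences. ∎

*Proof of Theorem 1.* By (2.5), for each $n>j$ the process $\Phi_{Z_{t\wedge T_n}}(t\wedge T_n)$, $s\le t<1$, is a martingale with values in $[0,1]$. Let $n\to\infty$ and use (2.6). It follows that
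$$
M_t=\begin{cases}\Phi_{Z_t}(t),&t<\zeta,\\ \tilde\Phi(\zeta),&t\ge\zeta\end{cases} \tag{2.8}
$$
is a bounded martingale. It therefore converges almost surely as $t\to1$.

On the event $\zeta=1$, Lemma 3 and (2.7) show that $M_t\to0$ along a sequence of times, so the limit is $0$. Hence
$$
\Phi_j(s)=\mathbb E\big[\tilde\Phi(\zeta);\ \zeta<1\big]. \tag{2.9}
$$

For $k=1$ we have $\tilde\Phi=1$, and (2.9) is the probability of at least one explosion. This settles $N=1$. For $k\ge2$, induction on $N$ identifies $\tilde\Phi(t)$ as the probability that the chain restarted at time $t$ explodes at least $k-1$ more times. So for every $k$, the right side of (2.9) is the probability of at least $k$ explosions. The left side is the probability of at least $k$ eigenvalues in $(s,1)$. ∎

### 2.4. Cases (1) and (3)

*Proof of Theorem 2.* Change variables to $y_l=x_l/(x_l-1)<0$. The measure $\mathcal P\,dx$ becomes a multiple of $W(y)\,dy$, where the second exponent of $W$ is
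$$
-\big(\lambda_1+m+2+\beta(N-1)\big).
$$
The parameters (1.3) of this weight are $(A,B,-m)$. Also $y_l(1-y_l)\partial_{y_l}=x_l\partial_{x_l}$. The divergence of a vector field with respect to a measure does not depend on the coordinates, so we may apply Lemma 1 in the variables $y_l$ and read the result in the $x_l$.

Put $\kappa=A+B+m$. Euler's transformation is the operator identity
$$
(1-z)^\kappa\,\mathcal D_{A,B,-m}=\mathcal D_{-m-A,\,-m-B,\,-m}\,(1-z)^\kappa .
$$
Put $u_l=x_l/(1-x_l)$, and define $G_j$ and $K_j^{(l)}$ by
$$
\sum_jG_jz^j=(1+z)^\kappa\prod_l(1-zu_l)^{-\gamma}=(1-zu_l)\sum_jK^{(l)}_jz^j .
$$
Multiply (2.1) by $(1-z)^\kappa$ and take the coefficient of $(-z)^j$. This gives
$$
\sum_l\frac{\partial}{\partial x_l}\Big(x_lK_j^{(l)}\mathcal P\Big)=(U_jG_j-D_{j+1}G_{j+1})\,\mathcal P. \tag{2.10}
$$
Since $D_{m+1}=0$, the equations with $0\le j\le m$ involve only $G_0,\dots,G_m$. These are positive, because $\kappa>m$.

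For $j\le m$, both $G_j$ and $K_j^{(l)}$ have degree at most $j$ in each $u_n$. Their poles are therefore cancelled by the factors $(1-x_n)^m$ of $\mathcal P$, and (2.10) can be integrated as in Section 2.2.

There is one new boundary term. As $x_1\to1$, the product $(1-x_1)^mK_j^{(1)}$ tends to $0$ if $j<m$, and to $(\gamma+1)_m/m!$ if $j=m$. At $x_1=1$, each remaining eigenvalue carries the weight $x^{\lambda_1}(1-x)^{m+\beta}$. So for $j=m$ the face $x_1=1$ contributes a constant $\rho>0$ times the law of $(\hat x_1,\dots,\hat x_{N-1})$.

Put $\omega_j=\int G_j\mathcal P$. Integration over the whole simplex gives
$$
U_j\omega_j=D_{j+1}\omega_{j+1}\quad(j<m),\qquad U_m\omega_m=\rho .
$$
For $j\le m$, let $\Psi_j(t)$ be the probability that $x_k>t$ under the density $G_j\mathcal P/\omega_j$, and let $e_j(t)$ be the integral of $K_j^{(k)}\mathcal P$ over the slice $x_k=t$. Put $e_{-1}=0$ and $\Psi_{m+1}(t)=\Pr(\hat x_{k-1}>t)$. Integration over $x_k>t$, and the relation $G_j=K_j^{(k)}-u_kK_{j-1}^{(k)}$, give for $0\le j\le m$
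$$
t\,e_j=U_j\omega_j(\Psi_{j+1}-\Psi_j),\qquad -\omega_j\Psi_j'=e_j-\frac{t}{1-t}\,e_{j-1}.
$$
Consequently
$$
\Psi_j'+\frac{U_j}{t}(\Psi_{j+1}-\Psi_j)+\frac{D_j}{1-t}(\Psi_{j-1}-\Psi_j)=0,\qquad 0\le j\le m .
$$

Thus $\Psi$, evaluated along the chain (1.5) stopped at $T$, is a bounded martingale. Each of $\Psi_0,\dots,\Psi_m$ tends to $0$ as $t\to1$. Hence $\Psi_0(s)=\mathbb E[\Psi_{m+1}(T);\,T<1]$, which is (a).

If $\beta$ is an integer then so is $m+\beta$, and (b) follows from (a) by induction on $N$. ∎

*Remark.* The integrality conditions are necessary for chains of this form. Take any finite chain with birth rates $U_j/t>0$ and death rates $D_j/(1-t)\ge0$. As $s\to1$, its probability of climbing $L$ levels during $(s,1)$ is of exact order $(1-s)^L$. The upper bound holds because the birth rates stay bounded. For the lower bound, make the $L$ steps during $(s,(1+s)/2)$, where the integrated death rates stay bounded.

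On the other hand, rescaling $1-x_1,\dots,1-x_k$ in (1.1) shows that $\Pr(x_k>s)$ is of exact order $(1-s)^{k(\lambda_2+1)+\gamma k(k-1)}$. So the case $k=1$ forces $\lambda_2\in\mathbb Z$, and the case $k=2$ then forces $\beta\in\mathbb Z$. The number of states in Theorem 2 is forced as well.

## 3. Consequences

### 3.1. Roy's largest root test

Let $W_1,W_2$ be independent real $N\times N$ Wishart matrices with a common covariance, and with $n_1,n_2\ge N$ degrees of freedom. Suppose that $W_2$ is central, and that the noncentrality matrix $\Omega$ of $W_1$ has rank at most one and trace $\omega$. Roy's test rejects when the largest eigenvalue of $X=(W_1+W_2)^{-1}W_1$ exceeds a threshold $s$. Johnstone and Nadler [15] derived approximations to its power in this setting. Theorem 1 gives an exact description.

**Corollary 1.** *The power of the test is the explosion probability of the chain with birth and death rates*
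$$
\frac{(2j+N)(2j+n_1)}{2t(1-t)}\qquad\text{and}\qquad\frac{j(2j+n_1+n_2-2)}{1-t},
$$
*started at time $s$ from a Poisson variable of mean $\omega/2$.*

*Proof.* For $\omega=0$, the eigenvalues of $X$ have density (1.1) with $\beta=1$ and $(A,B,C)=\frac12(N,n_1,n_1+n_2)$. In general this density is multiplied by $e^{-\omega/2}\,{}_1F_1(C;B;\Omega/2,X)$, a hypergeometric function of two matrix arguments [19, §10.4].

For $\Omega$ of rank at most one, only one-row zonal polynomials contribute. As $g_j(1,\dots,1)=(A)_j/j!$, the multiplier is
$$
e^{-\omega/2}\sum_j\frac{(C)_j}{(B)_j}\frac{(\omega/2)^j}{j!}\frac{g_j}{g_j(1,\dots,1)}=\sum_je^{-\omega/2}\frac{(\omega/2)^j}{j!}\,\frac{g_j}{\mu_j},
$$
by (2.4). So the density is a Poisson mixture of the $\mathcal P_j$, and Theorem 1 applies. ∎

### 3.2. Comparison between different β

When $A,B,C$ are held fixed, $\beta$ enters (1.4) only through the overall speed $2/\beta$.

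**Corollary 2.** *If two Jacobi ensembles, with indices $\beta^*<\beta$, have the same $(A,B,C)$, then the one with index $\beta^*$ has the stochastically larger top eigenvalue.*

*Proof.* Let $\Phi$ belong to the ensemble with index $\beta$, with $k=1$. The other chain has generator $\mathcal L_t^*=(\beta/\beta^*)\mathcal L_t$. Since $\Phi_j'\le0$, equation (2.5) gives
$$
(\partial_t+\mathcal L_t^*)\Phi=(1-\beta/\beta^*)\Phi'\ge0 .
$$
So (2.8), evaluated along the starred chain, is a bounded submartingale. By (2.7), and Lemma 3 for the starred chain, its limit is the indicator of explosion. Thus $\Phi_0(s)$ is at most the explosion probability of the starred chain, and Theorem 1 completes the proof. ∎

For example, the null largest root for real data of sizes $(2N,2n_1,2n_2)$ dominates that for complex data of sizes $(N,n_1,n_2)$. Comparisons of this kind for the Gaussian and Laguerre ensembles are due to Baslingker [2]; see also [3].

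### 3.3. Total positivity

At $\beta=\lambda_1=\lambda_2=0$ the functions $E_N(n;(s,1))$ are the Bernstein polynomials, which form a totally positive basis. This property survives the interaction.

**Corollary 3.** *Let $\beta>0$ and $\lambda_1,\lambda_2>-1$. If $0<s_1<\dots<s_p<1$ and $N\ge n_1>\dots>n_p\ge0$, then*
$$
\det\big[E_N(n_l;(s_i,1))\big]_{i,l=1}^p>0 .
$$

*Proof.* We use the switching argument of Karlin and McGregor [18]. Record the restarted chain as the pair (number of explosions so far, current state), with $(N,0)$ absorbing, and order the pairs lexicographically. The transition rules of the pair do not depend on the starting time.

Run independent copies from $(0,0)$, starting at the times $s_1,\dots,s_p$, and let $\mathcal N_i$ be their numbers of explosions. By Theorem 1 the determinant is
$$
\sum_\pi\operatorname{sgn}(\pi)\Pr\big(\mathcal N_i=n_{\pi(i)}\text{ for all }i\big).
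$$
If two copies are ever at the same pair at the same time, exchange their futures at the first such meeting, breaking ties by the labels. This involution preserves probability, by the strong Markov property, and reverses the sign of $\pi$. So only outcomes without a meeting contribute.

Copies that never meet keep their order. A later copy starts at the least pair, hence below the earlier ones. Ordinary jumps are by one step, and almost surely no two copies jump together. If a lower copy explodes into $(q,0)$, then any copy above it has either made $q$ explosions already or is forced to explode at the same moment. Thus $\mathcal N_1\ge\dots\ge\mathcal N_p$, and the determinant equals
$$
\Pr\big(\text{no two copies meet, and }\mathcal N_i=n_i\text{ for all }i\big). \tag{3.1}
$$

To show that (3.1) is positive, we check that a chain started at time $s$ can explode before any given $r\in(s,1)$. For $F_j=1/j$ we have $(\mathcal L_tF)_j\to-1/(\gamma t)$ as $j\to\infty$, uniformly on $[s,r]$. So $(\mathcal L_tF)_j\le-1/(2\gamma)$ for all $j$ above some $j_0\ge1$.

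Start from a large $j$ at a time before $(s+r)/2$, and stop at level $j_0$, at explosion or at time $r$. By Dynkin's formula, the probability of stopping at $j_0$ is at most $j_0/j$, and the mean duration is at most $2\gamma/j$. For large $j$, explosion before $r$ therefore has probability at least $1/2$. Any fixed $j$ is reached before $(s+r)/2$ with positive probability, which proves the claim.

Choose $s_{p+1}\in(s_p,1)$. With positive probability, copy $i$ makes $n_i$ explosions before $s_{i+1}$ and no more afterwards; the second requirement is a gap probability, by Theorem 1. If this happens for every $i$, no two copies meet. ∎

The variation diminishing theorem for strictly sign-regular kernels [17, Ch. 5] now gives a rule of signs. A non-trivial real combination $\sum_na_nE_N(n;(s,1))$ has no more distinct zeros in $(0,1)$ than the sequence $a_0,\dots,a_N$ has sign changes.

### 3.4. The large N limit

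Fix $\beta>0$, $\lambda_1>-1$ and $\lambda_2=m\in\mathbb Z_{\ge0}$, and recall that $D_j=2j(m+1-j)/\beta$. Define $q_{n,j}$ by
$$
q_{n,j}=\frac{n\,q_{n-1,j+1}+D_j\,q_{n,j-1}}{n+D_j}\qquad(n\ge1,\ 0\le j\le m), \tag{3.2}
$$
with $q_{0,j}=1$ for $j\le m$ and $q_{n,m+1}=0$ for all $n$.

**Corollary 4.** *For $\theta>0$,*
$$
\lim_{N\to\infty}E_N\Big(0;\Big(1-\frac{\theta}{\gamma N^2},1\Big)\Big)=e^{-\theta}\sum_{n\ge0}q_{n,0}\frac{\theta^n}{n!}. \tag{3.3}
$$
*For $\beta=2$, the number $q_{n,0}$ is the probability that a uniform permutation of $n$ letters has no increasing subsequence of length $m+1$.*

*Proof.* In (1.5) use the time $\tau=\gamma N^2(1-t)$, which runs down from $\theta$ to $0$. The death rates become exactly $D_j/\tau$, and the birth rates tend to $1$ uniformly. The chain can therefore be coupled to the one with birth rate $1$ so that the two agree with probability tending to one.

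The births of the limiting chain form a Poisson process on $(0,\theta)$. Condition on there being $n$ of them still to come. In the time $-\log\tau$, the next one then arrives at rate $n$, while a death occurs at rate $D_j$. So the conditional probability of never reaching $m+1$ from state $j$ satisfies (3.2). With Theorem 2(a), this proves (3.3).

For $\beta=2$, the left side of (3.3) is known to equal $e^{-\theta}\sum_n\Pr(\ell_n\le m)\theta^n/n!$, where $\ell_n$ is the length of the longest increasing subsequence; see [5]. Comparing coefficients gives the last assertion. ∎

For $\beta=m=2$, the values $n!\,q_{n,0}$ for $n=1,\dots,5$ are the Catalan numbers $1,2,5,14,42$, as they should be. Linear systems of size $m+1$ for this enumeration are known [14]. The feature of (3.2) is that every step is a weighted average, so no subtraction occurs.

The same coupling applies when $\lambda_1\to\infty$ with $N$ fixed and $\tau=\lambda_1(1-t)$. It carries Theorem 2 over to the number of eigenvalues in $(0,\theta)$ of the Laguerre ensemble with weight $\tau^me^{-\tau}$. The birth rates are $N+2(m-j)/\beta$ and the death rates are $D_j/\tau$.

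We end with a heuristic remark on the soft edge. The drift of (1.4) has the sign of $(j+A)(j+B)-tj(j+C-1)$. When $N,\lambda_1,\lambda_2$ are large and proportional, this quadratic acquires two positive zeros as $t$ passes the larger root of $(A+B-tC)^2=4(1-t)AB$. That root is the upper end of the limiting spectrum. Below it the chain is driven to explode, and above it the chain can be trapped at the smaller zero. We expect the rescaled chain near this transition to converge to the diffusion of [22], but we do not prove this here.
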